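# Learning Coefficients of Normal Mixtures with Unknown Means and Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning coefficient $\lambda$ measures the effective complexity of a singular model in Bayesian inference. Kurumadani (2025) showed that a mixture of $H$ unit-variance normal distributions with constant mixing proportions has $\lambda=(H+1)/4$ when the true distribution is a single component. The proof needs semiregularity, which is lost once the variances are also estimated.

We treat normal mixtures on $\mathbb R^D$ in which every mean and every covariance matrix is unknown. The parameter space is compact, and the prior density is bounded above and away from zero. For arbitrary constant positive proportions and a single normal true distribution, we prove
$$\lambda=\frac{\{(D+2)!\,H\}^{D/(D+1)}}{2\,D!}+O_D\big(H^{(D-1)/(D+1)}\big).$$
For $D=1$ we determine $\lambda$ and its multiplicity exactly, for every $H$ and every realizable true distribution. The displayed asymptotic formula also holds for the upper and lower volume exponents when the proportions have a fixed symmetric Dirichlet parameter and the true distribution is a fixed finite mixture.

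**Keywords:** singular learning theory, real log canonical threshold, normal mixture, heat polynomial, oscillatory integral

## 1 Introduction

Normal mixtures are a standard tool for clustering and density estimation. If a mixture has more components than the data require, its Fisher information matrix degenerates. Half the number of parameters is then replaced, as a measure of complexity, by the learning coefficient $\lambda$ (Watanabe, 2009). The singular Bayesian information criterion of Drton and Plummer (2017) takes $\lambda$, or a bound for it, as an input.

For general mixtures, Yamazaki and Watanabe (2003) gave upper bounds that are linear in the number $H$ of components. Aoyagi (2010, 2019) computed or bounded the thresholds of Vandermonde matrix-type singularities, which arise from normal mixtures with known variance. Recent work includes upper bounds for three-layer networks (Kurumadani, 2026) and exact computation for two-dimensional models (Sergeant-Perthuis et al., 2026). We know of no published determination of the growth of $\lambda$ for normal mixtures with unknown covariances.

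Kurumadani (2025) considered mixtures whose proportions are constants. At a single true component, the binomial, Poisson and normal location mixtures of this kind are singular although the true parameter is unique. They satisfy a linear independence condition called semiregularity, which gives $\lambda=(H+1)/4$. With unknown variances, the heat equation destroys that independence. Its effect on estimation rates was studied by Ho and Nguyen (2016).

Our aim is to find $\lambda$ in this situation. In dimension $D$ we show that $\lambda$ grows like $H^{D/(D+1)}$, and we find the leading constant. In dimension one, with constant proportions and a single true component, we obtain
$$\lambda=\min_{k\ge1}\left(\frac{3H}{2k}+\frac{k-1}{4}\right).$$
In particular, for $H\ge20$, estimating the variances doubles the number of parameters and yet lowers the learning coefficient.

The upper bound on $\lambda$ is a weighted count of equations, as in the work of Aoyagi and Kurumadani. The count is valid only if the equations have enough real solutions with the prescribed positive proportions. We obtain these from a topological degree.

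The lower bound uses the stationary set estimate of Basu et al. (2026). Their treatment of Tarry's problem also suggested bounding determinants on sublevel sets; see also Gressman (2019). We bound the determinants through products of basis elements, following Fujita and Odaka (2018). We control those products by symmetry and a theorem of Berndtsson (2006), in the spirit of Rubinstein et al. (2021).

Section 2 collects facts about thresholds. Section 3 states the results, and Section 4 gives examples. Section 5 derives the results from three theorems, which are proved in Appendices A–C. Section 6 concludes.

### Definitions and Assumptions

Let $\tilde p(x|\theta_i)$ be the normal density on $\mathbb R^D$ whose mean and covariance form the parameter $\theta_i$. This parameter ranges over a compact set $\Theta_1$ on which the covariance is positive definite. The model is
$$p(x|\theta)=\sum_{i=1}^H T_i\,\tilde p(x|\theta_i),\qquad \theta\in\Theta_1^H,\quad T_i>0,\quad \sum_iT_i=1 .$$
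The $T_i$ are constants, except in Theorem 3.1. The prior density $\varphi(\theta)$ lies between two positive constants. The true distribution is
$$q(x)=\sum_{l=1}^{H_0}T_l^*\,\tilde p(x|\theta_l^*),$$
where $T_l^*>0$ and the $\theta^*_l$ are distinct interior points of $\Theta_1$. We put $K(\theta)=\int q\log(q/p)\,dx$ and let $V(\varepsilon)$ be the prior probability of $\{K\le\varepsilon\}$.

Constants implied by $\lesssim$ and $\asymp$ may depend on the model. Constants implied by $O_D$ depend only on $D$.

Let $E$ be the space of pairs $z=(\mu,S)$, where $\mu\in\mathbb R^D$ and $S$ is a symmetric $D\times D$ matrix. Put
$$\|z\|=\max(|\mu|,|S|^{1/2}),\qquad t\cdot z=(t\mu,t^2S),\qquad Q=D(D+2).$$
The dilation $z\mapsto t\cdot z$ has Jacobian $t^Q$. The *heat polynomials* $h_\alpha$ are defined by
$$\exp(\mu^\top y+y^\top Sy)=\sum_{\alpha\in\mathbb Z_{\ge0}^D}h_\alpha(z)\,y^\alpha .$$
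They satisfy
$$h_\alpha(\mu,0)=\frac{\mu^\alpha}{\alpha!},\qquad h_\alpha(t\cdot z)=t^{|\alpha|}h_\alpha(z),\qquad h_\alpha(z+z')=\sum_{\beta\le\alpha}h_\beta(z)h_{\alpha-\beta}(z').\tag{1.1}$$
Hence $\mathcal V_k=\operatorname{span}\{h_\alpha:|\alpha|\le k\}$ is invariant under translations, dilations and differentiation. We write
$$n_k=\dim\mathcal V_k=\binom{k+D}{D},\qquad b_k=\frac1Q\sum_{|\alpha|\le k}|\alpha|=\frac1{D+2}\binom{k+D}{D+1}.$$

When $D=1$ we have
$$\partial_\mu h_j=h_{j-1},\qquad \partial_Sh_j=h_{j-2},\qquad jh_j=\mu h_{j-1}+2Sh_{j-2}.\tag{1.2}$$
Consequently, *$h_j$ and $h_{j-1}$ have no common zero in $\mathbb C^2\setminus\{0\}$*. At such a zero, $S\neq0$ would force $h_0=0$ by the recurrence, and $S=0$ would force $\mu=0$.

## 2 Real log canonical thresholds

**Definition 2.1.** The model has *learning coefficient* $\lambda$ and *multiplicity* $\mathfrak m$ if
$$V(\varepsilon)\asymp\varepsilon^\lambda\{\log(1/\varepsilon)\}^{\mathfrak m-1}\qquad(\varepsilon\to0).$$

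For a nonnegative, nonzero analytic function near one of its zeros, such a pair exists by resolution of singularities (Hironaka, 1964), and $\lambda$ is the real log canonical threshold. Comparable functions have the same pair. For a sum of functions of disjoint sets of variables, both $\lambda$ and $\mathfrak m-1$ add (Watanabe, 2009, Chapter 7). We do not assume that $K$ is analytic. Lemma 5.1 shows that it is comparable to a polynomial near each zero.

**Definition 2.2.** For a nonzero complex polynomial $P$ and a complex point $z$, let $c_z(P)$ be the supremum of those $c$ for which $|P|^{-2c}$ is integrable near $z$.

Hölder's inequality gives
$$c_z(P_1P_2)^{-1}\le c_z(P_1)^{-1}+c_z(P_2)^{-1}.\tag{2.1}$$

**Theorem 2.1** (Known properties)**.**

1. (Kollár, 1997) *If $P(z)=0$, then $c_z(P)=\min_vA(v)/v(P)$. Here $v$ runs over the divisorial valuations whose center contains $z$, and $A(v)$ is the log discrepancy.*
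2. (Demailly and Kollár, 2001, Theorem 0.2) *Let $L$ be compact and $0<c<\inf_{z\in L}c_z(P)$. If $P_\nu\to P$ locally uniformly, then $|P_\nu|^{-2c}\to|P|^{-2c}$ in $L^1$ on a neighborhood of $L$. In particular, $c_z(P)\le\liminf c_z(P_\nu)$.*
3. (See Saito, 2007) *Let $g_1,\dots,g_s$ be real polynomials in $n$ variables. If $(\sum|g_i|^2)^{-1}$ is locally integrable on $\mathbb C^n$, then $(\sum g_i^2)^{-1/2}$ is locally integrable on $\mathbb R^n$.*

Part 3 follows from a log resolution of $(g_1,\dots,g_s)$ defined over $\mathbb R$. Complex integrability says that, along every divisor, the order of the Jacobian plus one exceeds the order of the ideal. Real integrability requires only some of these inequalities.

## 3 Main Theorem

Put
$$\kappa_D=\frac{\{(D+2)!\}^{D/(D+1)}}{2\,D!}.$$

**Main Theorem.** *Let the true distribution be a single normal distribution, and let $T_1,\dots,T_H$ be arbitrary constant positive proportions.*

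1. *For all $D\ge1$ and $H\ge1$,*
$$\lambda=\kappa_DH^{D/(D+1)}+O_D\big(H^{(D-1)/(D+1)}\big).\tag{3.1}$$
2. *Let $D=1$, and let $k$ be the least positive integer with $k(k+1)\ge6H$. Then*
$$\lambda=\frac{3H}{2k}+\frac{k-1}{4}.\tag{3.2}$$
*The multiplicity is $2$ if $H\ge2$ and $k(k+1)=6H$, and is $1$ otherwise.*

This $k$ minimizes the right side of (3.2) over the positive integers.

For a general true distribution, call a partition $(A_1,\dots,A_{H_0})$ of $\{1,\dots,H\}$ *compatible* if $\sum_{i\in A_l}T_i=T_l^*$ for each $l$. Distinct normal densities are linearly independent, so the zeros of $K$ correspond exactly to the compatible partitions. Let $(\lambda(A),\mathfrak m(A))$ be the pair in the Main Theorem for the proportions $(T_i)_{i\in A}$, normalized to have sum one.

**Corollary 3.1.** *Suppose that the proportions are constant and $q$ is realizable. Then $\lambda$ is the minimum of $\sum_l\lambda(A_l)$ over compatible partitions. The multiplicity is the maximum of $1+\sum_l(\mathfrak m(A_l)-1)$ over the minimizing partitions.*

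**Theorem 3.1** (Unknown proportions)**.** *Let $(T_1,\dots,T_H)$ have the Dirichlet prior with parameters $(a,\dots,a)$, independently of $\theta$. Fix $D$, $a>0$ and the true mixture $q$. As $H\to\infty$, both*
$$\liminf_{\varepsilon\to0}\frac{\log V(\varepsilon)}{\log\varepsilon}\quad\text{and}\quad\limsup_{\varepsilon\to0}\frac{\log V(\varepsilon)}{\log\varepsilon}$$
*equal $\kappa_DH^{D/(D+1)}+O(H^{(D-1)/(D+1)})$. The implied constant depends only on $D$, $a$ and $H_0$.*

**Remark 3.1.** By the heat equation, a second derivative of $\tilde p$ in the mean is a first derivative in the covariance. Thus the quadratic term in a direction that moves only the means is a linear combination of scores. This is why Assumption 1(2) of Kurumadani (2025) fails. The proof shows that the moments that matter have order up to about $\{(D+2)!H\}^{1/(D+1)}$, and that $2\lambda$ is approximately their number.

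## 4 Examples

**Example 4.1.** Table 1 compares (3.2) with the value for known variances.

**Table 1** One dimension, constant proportions, one true component

| $H$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 20 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| $\lambda$, variances known | 1/2 | 3/4 | 1 | 5/4 | 3/2 | 7/4 | 2 | 21/4 | 101/4 |
| $\lambda$, variances unknown | 1 | 3/2 | 15/8 | 11/5 | 5/2 | 11/4 | 3 | 115/22 | 12 |
| $\mathfrak m$, variances unknown | 1 | 2 | 1 | 1 | 2 | 1 | 2 | 1 | 2 |

Taking $k=11$ gives $\lambda\le3H/22+5/2$. This is smaller than $(H+1)/4$ for all $H\ge20$.

**Example 4.2.** Let $D=1$, $H=10$ and $T_i=1/10$. If $q$ has two components of equal weight, every compatible partition has two blocks of size five. Hence $\lambda=5$ and $\mathfrak m=3$.

**Example 4.3.** For $D=2$ the model has $5H$ parameters and $\lambda\sim(3H)^{2/3}$. For $D=3$ it has $9H$ parameters and $\lambda\sim(120H)^{3/4}/12$.

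## 5 Proof of the Main Theorem

For $T\in(0,\infty)^H$ and $\mathbf z=(z_1,\dots,z_H)\in E^H$, put $\|\mathbf z\|=\max_i\|z_i\|$ and
$$f_\alpha(\mathbf z)=\sum_{i=1}^HT_ih_\alpha(z_i),\qquad F_k=(f_\alpha)_{1\le|\alpha|\le k}:E^H\to\mathbb R^{n_k-1}.$$
The next three theorems are proved in Appendices A, B and C, respectively.

**Theorem 5.1.** *The following hold for all positive $T_1,\dots,T_H$.*

1. *$F_{2H}$ vanishes only at the origin.*
2. *If $D=1$, then $F_{2H}:\mathbb R^{2H}\to\mathbb R^{2H}$ is surjective.*
3. *If $k\ge2$ and $H\ge(2k)^D$, then $F_{k-1}$ has a zero at which it is a submersion.*

**Theorem 5.2.** *Let $k\ge1$ and $H\ge b_k+2n_k$, and let $B\subset E$ be a cube. The image under $F_k$ of Lebesgue measure on $B^H$ has a density bounded by $C\prod_iT_i^{-(n_k-1)/H}$, where $C$ does not depend on $T$.*

**Theorem 5.3.** *Let $D=1$ and $M\ge1$, and let $\chi$ be a smooth function supported in a closed square $B\subset E$. For $\xi\in\mathbb R^M$ put*
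$$u_\xi=\sum_{j=1}^M\xi_jh_j,\qquad J(\xi)=1+\min_{z\in B}\max_{1\le j\le M}|\partial_\mu^ju_\xi(z)|^{1/j}.$$
*Then $\big|\int e^{iu_\xi}\chi\,dz\big|\lesssim J(\xi)^{-3}$, uniformly in $\xi$.*

The quantity $J$ is modeled on the one used by Arkhipov et al. (2004) for polynomials in one variable.

### Reduction to heat polynomials

Fix the zero of $K$ given by a compatible partition $(A_l)$. Write $\theta_l^*=(\mu_l^*,L_lL_l^\top)$. For $i\in A_l$, introduce affine coordinates $z_i=(\mu_i,S_i)$ by
$$\theta_i=\big(\mu_l^*+L_l\mu_i,\ L_l(I+2S_i)L_l^\top\big).$$
Put $f_{l,\alpha}=\sum_{i\in A_l}T_ih_\alpha(z_i)$.

**Lemma 5.1.** *Near this zero, $K\asymp\sum_l\sum_{1\le|\alpha|\le2|A_l|}f_{l,\alpha}^2$.*

*Proof.* Put $x_l=L_l^{-1}(x-\mu_l^*)$ and $e_{l,\alpha}=(-\partial/\partial x_l)^\alpha\tilde p(x|\theta_l^*)$. Taylor's theorem along the curves $t\mapsto t\cdot z$ gives, for small $z_i$,
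$$\tilde p(x|\theta_i)=\sum_{|\alpha|\le2H}h_\alpha(z_i)e_{l,\alpha}(x)+O\big(\|z_i\|^{2H+1}e^{-3|x_l|^2/8}\big).$$
The coefficients are identified by comparing moment generating functions. We also have $|e_{l,\alpha}|\lesssim e^{-3|x_l|^2/8}$ and $p\gtrsim e^{-5|x_l|^2/8}$ for every $l$. The functions $e_{l,\alpha}$ are linearly independent, being Hermite polynomials times distinct normal densities.

Let $G=\sum_l\sum_{1\le|\alpha|\le2H}|f_{l,\alpha}|$. The inequalities
$$\tfrac12\|p-q\|_{L^1}^2\le K\le\int(p-q)^2/p\,dx$$
now give
$$G\lesssim\sqrt K+\|\mathbf z\|^{2H+1},\qquad \sqrt K\lesssim G+\|\mathbf z\|^{2H+1}.$$
By Theorem 5.1(1) and homogeneity,
$$\sum_{1\le|\alpha|\le2|A_l|}|f_{l,\alpha}|\gtrsim\max_{i\in A_l}\|z_i\|^{2|A_l|}.$$
So both the remainder and the terms with $|\alpha|>2|A_l|$ are negligible near the origin. $\square$

Corollary 3.1 follows from this lemma, additivity, and the finiteness of the zero set of $K$.

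Now let $H_0=1$ and define
$$W(\varepsilon)=\operatorname{vol}\{\mathbf z:\|\mathbf z\|\le1,\ |F_{2H}(\mathbf z)|\le\varepsilon\}.$$
Lemma 5.1 gives $W(\varepsilon)\asymp\varepsilon^{2\lambda}\{\log(1/\varepsilon)\}^{\mathfrak m-1}$.

### Proof of part 1

If $H\ge b_k+2n_k$, then $k\le2H$, and Theorem 5.2 gives $W(\varepsilon)\lesssim\varepsilon^{n_k-1}$. Thus
$$2\lambda\ge n_k-1\qquad\text{if }H\ge b_k+2n_k.\tag{5.1}$$

Next let $k\ge2$ and $H\ge(2k)^D$. In a small neighborhood of the zero given by Theorem 5.1(3), consider the points $\omega$ with $|f_\alpha(\omega)|\le t^{k-|\alpha|}$ for $1\le|\alpha|<k$. By the implicit function theorem, their volume is at least a constant times
$$\prod_{1\le|\alpha|\le k}t^{k-|\alpha|}=t^{k(n_k-1)-Qb_k}.$$
Each satisfies $|F_{2H}(t\cdot\omega)|\lesssim t^k$, and the dilation multiplies volumes by $t^{QH}$. Thus
$$2\lambda\le n_k-1+\frac{Q(H-b_k)}{k}\qquad\text{if }H\ge(2k)^D.\tag{5.2}$$

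For large $H$, take the largest $k$ with $H\ge b_k+2n_k$. We have
$$b_k=\frac{k^{D+1}}{(D+2)!}+O_D(k^D),\qquad n_k=\frac{k^D}{D!}+O_D(k^{D-1}).$$
It follows that $H-b_k=O_D(k^D)$ and $k=\{(D+2)!H\}^{1/(D+1)}+O_D(1)$. In particular, $H\ge(2k)^D$ once $H$ exceeds a bound depending only on $D$.

Now (5.1) and (5.2) give $2\lambda=k^D/D!+O_D(k^{D-1})$, which is (3.1). The remaining values of $H$ are covered by $0\le\lambda\le H\dim E/2$. $\square$

### Proof of part 2

For $H=1$ the model is regular with two parameters. Let $H\ge2$ and $M=2H$, so that $k+1\le M$. Put
$$g(t)=t^{3H}\prod_{j=1}^{M}\min(1,\varepsilon t^{-j}).$$
We prove that
$$W(\varepsilon)\asymp\sum_{t\in\{1,\frac12,\frac14,\dots\}}g(t).\tag{5.3}$$

To see that this suffices, note that
$$g(t)=\varepsilon^jt^{3H-j(j+1)/2}\qquad(\varepsilon^{1/j}\le t\le\varepsilon^{1/(j+1)},\ 1\le j<M).$$
The same formula holds with $j=0$ for $t\le\varepsilon$, and with $j=M$ for $t\ge\varepsilon^{1/M}$. Hence $g$ has its maximum $\varepsilon^{3H/k+(k-1)/2}$ at $t=\varepsilon^{1/k}$. It is constant up to $t=\varepsilon^{1/(k+1)}$ exactly when $k(k+1)=6H$. Away from its maximum, the terms in (5.3) decay geometrically. This gives the stated $\lambda$ and $\mathfrak m$.

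*Lower bound in (5.3).* Let $\Omega=F_M^{-1}([-1,1]^{M-1}\times[1,2])$. By Theorem 5.1(1) and homogeneity, $\Omega$ is compact and avoids the origin. By Theorem 5.1(2), $F_M$ maps $\Omega$ onto this box.

Since $F_M$ is Lipschitz on $\Omega$, the preimage of a Borel subset $Y$ of the box has volume $\gtrsim\operatorname{vol}Y$. Apply this to the subset defined by $|f_j|\le\varepsilon t^{-j}$ for $j<M$. For $t\le\varepsilon^{1/M}$, we find that $t\cdot\Omega$ contains a set of volume $\gtrsim g(t)$ on which $|F_M|\lesssim\varepsilon$.

The dyadic dilates of $\Omega$ have bounded overlap. Because $k+1\le M$, the range $t\le\varepsilon^{1/M}$ contains the dominant terms of (5.3). This proves the lower bound.

*Upper bound in (5.3).* We treat the true component as an additional variable $z_0$, with weight $T_0=-1$. By (1.1),
$$\sum_{i=1}^HT_ih_j(z_0+z_i)-h_j(z_0)=\sum_{r=1}^jh_{j-r}(z_0)f_r(\mathbf z).$$
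Integrate over $\|z_0\|\le1$ and substitute $w_0=z_0$, $w_i=z_0+z_i$. Then $W(\varepsilon)$ is at most a constant times the volume of
$$\Big\{(w_0,\dots,w_H):\|w_i\|\le2,\ \Big|\sum_{i=0}^HT_ih_j(w_i)\Big|\le C\varepsilon\ \ (1\le j\le M)\Big\}.$$

Choose a smooth compactly supported $\chi\ge0$ that equals $1$ on $\{\|w\|\le2\}$. Majorize the indicator of $[-C,C]^M$ by a nonnegative Schwartz function with compactly supported Fourier transform. Fourier inversion, Theorem 5.3 and $J(T_i\xi)\asymp J(\xi)$ give
$$W(\varepsilon)\lesssim\varepsilon^M\int_{|\xi|\lesssim1/\varepsilon}J(\xi)^{-3(H+1)}\,d\xi.\tag{5.4}$$

For dyadic $t\le1$, choose $O(t^{-3})$ grid points such that every $z\in B$ satisfies $\|z'-z\|\le t$ for some grid point $z'$. By (1.1) and (1.2),
$$\partial_\mu^ju_\xi(z')=\sum_{r\ge0}h_r(z'-z)\,\partial_\mu^{j+r}u_\xi(z).$$
So if $J(\xi)\le2/t$ and $|\xi|\lesssim1/\varepsilon$, some grid point satisfies
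$$|\partial_\mu^ju_\xi(z')|\lesssim\min(t^{-j},\varepsilon^{-1})\qquad(1\le j\le M).$$
The map $\xi\mapsto(\partial_\mu^ju_\xi(z'))_{j=1}^M$ is triangular with determinant one. These $\xi$ therefore form a set of measure $\lesssim t^{-3}\prod_j\min(t^{-j},\varepsilon^{-1})$.

Hence the part of (5.4) with $1/t\le J<2/t$ is $\lesssim g(t)$. Summing over $t$ proves (5.3). $\square$

### Proof of Theorem 3.1

In the coordinates $z_i=(\text{mean},\ \text{covariance}/2)$ we have $\int x^\alpha p\,dx=\alpha!\,f_\alpha(\mathbf z)$. The Cauchy–Schwarz inequality gives
$$\Big|\int x^\alpha(p-q)\,dx\Big|\le\|x^\alpha(\sqrt p+\sqrt q)\|_{L^2}\,\|\sqrt p-\sqrt q\|_{L^2}\lesssim\sqrt K,$$
uniformly in $T$ and $\theta$. With $k$ as in the proof of part 1, Theorem 5.2 yields
$$V(\varepsilon^2)\lesssim\varepsilon^{n_k-1}\int\prod_iT_i^{a-1-(n_k-1)/H}\,dT .$$
The integral over the simplex is finite for large $H$, because $n_k/H\to0$. So the lower limit is at least $(n_k-1)/2$.

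For the upper limit, require the parameters and proportions of the first $H_0-1$ components to be within $\varepsilon$ of those of the first $H_0-1$ true components. This event has probability $\asymp\varepsilon^{(H_0-1)(\dim E+1)}$.

Let $p'$ be the normalized mixture of the other $H'=H-H_0+1$ components. Its proportions $T'$ are independent of $T_1,\dots,T_{H_0-1}$. Require also that the divergence from $\tilde p(\cdot|\theta^*_{H_0})$ to $p'$ be at most $\varepsilon^2$. The log-sum inequality then gives $K\lesssim\varepsilon^2$.

Let $\ell$ be one plus the upper bound in (3.1) for $H'$ components. For each $T'$, the volume of the last event, divided by $\varepsilon^{2\ell}$, tends to infinity. By Fatou's lemma, the same holds after integration over $T'$. So the upper limit is at most $\ell+(H_0-1)(\dim E+1)/2$. $\square$

## 6 Conclusion

For normal mixtures with unknown means and covariances, the learning coefficient at a single normal distribution grows like $\kappa_DH^{D/(D+1)}$. The leading term is the same for all constant positive proportions, and it persists under a symmetric Dirichlet prior with fixed parameter. In one dimension with constant proportions, the coefficient and its multiplicity are known exactly at every realizable true distribution.

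For $D\ge2$ we have the bounds (5.1) and (5.2), but not the exact value or the multiplicity.

## Appendix A Proof of Theorem 5.1

*Proof of part 1.* We may assume $\sum T_i=1$. First let $D=1$ and $F_{2H}(\mathbf z)=0$. Choose $\sigma^2>0$ with $\sigma^2+2S_i>0$ for all $i$. Let $\delta$ be the density of
$$\sum_iT_iN(\mu_i,\sigma^2+2S_i)-N(0,\sigma^2).$$
Then $\delta$ is orthogonal to all polynomials of degree at most $2H$.

A nontrivial linear combination of $s$ normal densities with distinct variances has at most $2(s-1)$ zeros (Kalai et al., 2010). Sign changes survive small perturbations of the variances, so $\delta$ has at most $2H$ sign changes. Integrating against a polynomial with the same sign changes shows that $\delta=0$. Linear independence of normal densities and positivity of the $T_i$ give $\mathbf z=0$.

For general $D$, use
$$\sum_{|\alpha|=j}h_\alpha(\mu,S)\,y^\alpha=h_j(\mu^\top y,\ y^\top Sy).\tag{A1}$$
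The case $D=1$ gives $\mu_i^\top y=y^\top S_iy=0$ for every real $y$. Hence $\mathbf z=0$. $\square$

*Proof of part 2.* By part 1, the local Brouwer degree of $F_{2H}$ at the origin is defined and does not depend on $T\in(0,\infty)^H$. To compute it, take $T_i=\eta^{i^2-i/2}$ and $z_i=\eta^{-i}\cdot w_i$. Then
$$f_j=\sum_i\eta^{\,i^2-i/2-ij}\,h_j(w_i).$$
When $i$ increases by one, the exponent changes by $2i+\frac12-j$. Its unique minimum is therefore at $i=\lceil j/2\rceil$.

Divide each $f_j$ by the corresponding power of $\eta$, which does not change the degree. As $\eta\to0$, the resulting map converges locally uniformly to the product of the planar maps
$$G_i=(h_{2i-1},h_{2i}),\qquad i=1,\dots,H.$$
Each $G_i$ vanishes only at the origin and is proper by homogeneity.

We count the solutions of $G_i=(1,0)$. Away from the origin, $h_{2i}>0$ on $S\ge0$. On the line $S=-1/2$, the polynomial $h_{2i}$ is a multiple of the Hermite polynomial of degree $2i$. It has $2i$ simple real zeros, and its derivative $h_{2i-1}$ is positive at exactly $i$ of them. By homogeneity there are exactly $i$ solutions, all with $S<0$.

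At each solution,
$$\partial_\mu G_i=(\ast,1),\qquad(\mu\partial_\mu+2S\partial_S)G_i=(2i-1,0).$$
The Jacobian there is $-(2i-1)/(2S)>0$. Thus $G_i$ has degree $i$, and $F_{2H}$ has degree $H!\ne0$. Its image contains a neighborhood of zero, and by homogeneity it is all of $\mathbb R^{2H}$. $\square$

*Proof of part 3.* Call a configuration *good* if $F_{k-1}$ vanishes on it and no nonzero element of $\mathcal V_{k-1}$ vanishes at all its points.

First take $D=1$ and $2k$ points with arbitrary positive weights. By part 2, the zero set of $F_{k-1}$ maps polynomially onto $\mathbb R^{4k-(k-1)}$. So it has dimension at least $3k+1$. The configurations on which some nonzero $u\in\mathcal V_{k-1}$ vanishes form a semialgebraic set of dimension at most $(k-1)+2k$. Indeed, $u$ has $k-1$ parameters up to scale, and its zero set has dimension at most one. Hence a good configuration exists.

We now construct good configurations with diagonal $S_i$ by induction on $D$, the case $D=0$ being trivial. Divide the $H\ge(2k)^D$ indices into $2k$ groups, each of size at least $(2k)^{D-1}$. Choose a good one-dimensional configuration $(w_g)$ for the total weights of the groups. Within each group, choose a good $(D-1)$-dimensional configuration $(z_i')$.

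For $i$ in group $g$, let $z_i$ be the block-diagonal combination of $w_g$ and $z_i'$. Then
$$h_\alpha(z_i)=h_{\alpha_1}(w_g)h_{\alpha'}(z_i'),\qquad\alpha=(\alpha_1,\alpha').$$
Summing first within groups and then over groups shows that $F_{k-1}=0$.

Suppose that $\sum_{|\alpha|<k}\xi_\alpha h_\alpha$ vanishes at every $z_i$. Goodness within each group gives $\sum_{\alpha_1}\xi_\alpha h_{\alpha_1}(w_g)=0$ for all $g$ and $\alpha'$. Goodness of $(w_g)$ then gives $\xi=0$. So the configuration is good.

Finally, suppose that $\sum_{1\le|\alpha|<k}\xi_\alpha\,df_\alpha=0$ at a good configuration. Then $u=\sum\xi_\alpha h_\alpha$ has zero gradient at every $z_i$. Its partial derivatives belong to $\mathcal V_{k-1}$, so they vanish identically. Hence $\xi=0$, and $F_{k-1}$ is a submersion there. $\square$

## Appendix B Proof of Theorem 5.2

We first work on the complexification $E_{\mathbb C}$, with complex coefficients. Let $\mathcal H_j$ be the span of the $h_\alpha$ with $|\alpha|=j$.

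**Lemma B.1.** *Linearly independent polynomials $u_1,\dots,u_s$ can be ordered so that*
$$c_0(u_1'\cdots u_s')\le c_0(u_1\cdots u_s)$$
*whenever each $u_l'$ is a nonzero linear combination of $u_1,\dots,u_l$.*

*Proof.* We may assume that the right side is finite. Let $v$ attain it in Theorem 2.1(1), and arrange that $v(u_1)\ge\dots\ge v(u_s)$. Then $v(u_l')\ge v(u_l)$ for every $l$. $\square$

**Lemma B.2.** *For $j\ge1$, every basis $u_1,\dots,u_s$ of $\mathcal H_j$ satisfies*
$$c_0(u_1\cdots u_s)^{-1}\le s\max(1,j/Q).$$

*Proof.* The unitary group $U(D)$ acts on $E_{\mathbb C}$ by $(\mu,S)\mapsto(g\mu,gSg^\top)$. It preserves Lebesgue measure and the ball $\mathbb B=\{|\mu|^2+\operatorname{tr}SS^*<1\}$.

By (A1), it also preserves $\mathcal H_j$. Restriction to $S=0$ identifies $\mathcal H_j$ with the forms of degree $j$ in $\mu$, so this representation is irreducible. By Lemma B.1 and the Gram–Schmidt process, we may assume that the basis is orthonormal for an invariant inner product. Then $R=\sum_l|u_l|^2$ is an invariant function.

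*Step 1: $R^{-c}$ is integrable on $\mathbb B$ for $0<c<\min(1,Q/j)$.*

Given $z=(\mu,S)\ne0$, choose $y$ with $(\mu^\top y,y^\top Sy)\ne0$. The function (A1) belongs to $\mathcal H_j$. Since $h_j$ and $h_{j-1}$ have no common zero away from the origin, this function or its gradient is nonzero at $z$. Hence $R^{-c}$ is integrable near $z$.

By homogeneity, the integral over $\{t/2\le\|z\|\le t\}$ is a constant times $t^{2Q-2cj}$. This is summable over dyadic $t\le1$.

*Step 2: comparison with equal scales.* For $\sigma\in\mathbb R^s$, put
$$\Psi(\sigma)=\int_{\mathbb B}\exp\Big(-\sum_le^{2\sigma_l}|u_l|^2\Big)dz .$$
We use Berndtsson (2006, Theorem 1.1): if $\phi(\tau,z)$ is plurisubharmonic on $\mathbb C^s\times\mathbb B$, then the logarithm of the diagonal Bergman kernel of $\mathbb B$ with weight $e^{-\phi(\tau,\cdot)}$ is plurisubharmonic or identically $-\infty$.

Take $\phi=\sum_l|e^{\tau_l}u_l(z)|^2$. This weight is invariant under $z\mapsto e^{i\vartheta}\cdot z$. The average of a holomorphic function over such a circle is its value at zero. The kernel at the origin is therefore $1/\Psi(\operatorname{Re}\tau)$. It follows that $\log\Psi$ is concave.

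Let $\bar\sigma$ be the mean of the $\sigma_l$. The Hermitian form
$$u\mapsto\int_{\mathbb B}|u|^2\exp(-e^{2\bar\sigma}R)\,dz$$
on $\mathcal H_j$ is invariant. By Schur's lemma it takes the same value at every $u_l$. So all partial derivatives of $\Psi$ at $(\bar\sigma,\dots,\bar\sigma)$ are equal. Concavity, the inequality $e^{-x}\lesssim x^{-c}$, and Step 1 give
$$\Psi(\sigma)\le\Psi(\bar\sigma,\dots,\bar\sigma)\lesssim e^{-2c\bar\sigma}.$$

*Step 3: summation.* By Step 2,
$$\operatorname{vol}\{z\in\mathbb B:|u_l(z)|\le e^{-\sigma_l}\text{ for all }l\}\le e^s\Psi(\sigma)\lesssim e^{-2c\bar\sigma}.$$
Decompose $\mathbb B$ according to the conditions $e^{-\sigma_l-1}<|u_l|\le e^{-\sigma_l}$, with integers $\sigma_l$ that are bounded below. For $0<c'<c$,
$$\int_{\mathbb B}|u_1\cdots u_s|^{-2c'/s}\,dz\lesssim\sum_\sigma e^{-2(c-c')\bar\sigma}<\infty .$$
Letting $c'$ and $c$ approach $\min(1,Q/j)$ proves the lemma. $\square$

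**Lemma B.3.** *Let $n=n_k$. For every basis $u_1,\dots,u_n$ of $\mathcal V_k$ and every $z\in E_{\mathbb C}$,*
$$c_z(u_1\cdots u_n)^{-1}\le b_k+n-1 .$$

*Proof.* By translation invariance, take $z=0$. Order the basis as in Lemma B.1. Subtract combinations of earlier elements from later ones until the parts of lowest weighted degree are linearly independent. Each subtraction raises that degree, so the process ends. These lowest parts then form bases of $\mathcal H_0,\dots,\mathcal H_k$.

Let $P$ be the product of the new basis and $P_0$ the product of its lowest parts. Then $t^{-Qb_k}P(t\cdot z)\to P_0(z)$ as $t\to0$. Theorem 2.1(2) gives $c_0(P)\ge c_0(P_0)$. By (2.1) and Lemma B.2,
$$c_0(P_0)^{-1}\le\sum_{1\le|\alpha|\le k}\max(1,|\alpha|/Q)\le b_k+n-1 .\qquad\square$$

For $\mathbf z\in E_{\mathbb C}^H$, let $\Delta(\mathbf z)^2$ be the sum of the squared moduli of the $n\times n$ minors of the matrix $(h_\alpha(z_i))_{i\le H,\,|\alpha|\le k}$.

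**Proposition B.1.** *If $H\ge b_k+2n$, then $\Delta^{-2}$ is locally integrable on $E_{\mathbb C}^H$.*

*Proof.* Let $B\subset E_{\mathbb C}$ be a closed ball, and put $c=1/(H-n)$. Give $\mathcal V_k$ the inner product for which the $h_\alpha$ are orthonormal. Its orthonormal bases form a compact set. Since $1/c\ge b_k+n$, Lemma B.3 and Theorem 2.1(2) give
$$\int_B|u_1\cdots u_n|^{-2c}\,dz\le C\tag{B1}$$
for all orthonormal bases.

Let $Z\subset B$ have measure $|Z|>0$. Let $G$ be the Gram matrix of the $h_\alpha$ for the uniform probability measure on $Z$. Choose an orthonormal basis $(u_l)$ that diagonalizes $G$, with eigenvalues $\gamma_l>0$.

The function $\sum_l|u_l|^2/\gamma_l$ has mean $n$ on $Z$, so it is at most $2n$ on at least half of $Z$. There, the inequality of arithmetic and geometric means gives $|u_1\cdots u_n|^2\le2^n\det G$. From (B1) we obtain $\det G\gtrsim|Z|^{1/c}$. Andréief's identity now gives
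$$\int_{Z^n}|\det(h_\alpha(z_l))|^2\,dz_1\cdots dz_n=n!\,|Z|^n\det G\gtrsim|Z|^H.\tag{B2}$$

Apply this to $Z_u=\{z\in B:|u(z)|\le1\}$ and integrate over $u\in\mathcal V_k$. For fixed $z_1,\dots,z_n$ with nonzero determinant, the set of $u$ with all $|u(z_l)|\le1$ has volume $\pi^n|\det(h_\alpha(z_l))|^{-2}$. The determinants cancel, so
$$\int_{\mathcal V_k}|Z_u|^H\,du\lesssim|B|^n<\infty .$$
On the other hand, Fubini's theorem and the Cauchy–Binet formula give
$$\int_{\mathcal V_k}|Z_u|^H\,du=\int_{B^H}\operatorname{vol}\{u:\max_i|u(z_i)|\le1\}\,d\mathbf z\asymp\int_{B^H}\Delta^{-2}\,d\mathbf z.\tag{B3}$$
This proves the proposition. $\square$

*Proof of Theorem 5.2.* Return to real points and real coefficients, with $B$ the given cube. By Proposition B.1 and Theorem 2.1(3), $\Delta^{-1}$ is integrable on $B^H$. The real version of (B3) is
$$\int_{\mathcal V_k}|\{z\in B:|u(z)|\le1\}|^H\,du\asymp\int_{B^H}\Delta^{-1}\,d\mathbf z<\infty.\tag{B4}$$

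Put $\mathcal I(u)=\int_Be^{iu}dz$. For polynomials of bounded degree, Basu et al. (2026, Theorem 1.1) prove the uniform estimate
$$|\mathcal I(u)|\lesssim\sup_{r\in\mathbb R}|\{z\in B:r\le u(z)\le r+1\}| .$$
The set on the right is contained in $\{|u+r'|\le1\}$ for every $r'\in[-r-1,-r]$. Hence
$$|\mathcal I(u)|^H\lesssim\int_{\mathbb R}|\{z\in B:|u(z)+r'|\le1\}|^H\,dr' .$$
By (B4), $\mathcal I$ belongs to $L^H$ of the $(n-1)$-dimensional space $\{u\in\mathcal V_k:u(0)=0\}$.

The Fourier transform of the image measure in the theorem is $u\mapsto\prod_i\mathcal I(T_iu)$. By Hölder's inequality, its $L^1$ norm is at most
$$\|\mathcal I\|_{L^H}^H\prod_iT_i^{-(n-1)/H}.$$
Fourier inversion gives the density bound. $\square$

## Appendix C Proof of Theorem 5.3

We may assume $\xi\neq0$. Write $u=u_\xi$, and for $0<\rho\le1$ put
$$\nabla_\rho=(\rho\,\partial_\mu,\ \rho^2\partial_S),\qquad\Lambda_\rho(z)=\max_{1\le j\le M}\rho^j|\partial_\mu^ju(z)| .$$

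**Lemma C.1.** *The polynomial $u$ has at most $M^2$ critical points in $\mathbb C^2$. If every such point $\zeta$ satisfies $\|\zeta-z\|\ge\rho$, then $|\nabla_\rho u(z)|\ge c\Lambda_\rho(z)$, where $c>0$ depends only on $M$.*

*Proof.* Let $j$ be the largest index with $\xi_j\neq0$. If $j\le2$, one partial derivative is a nonzero constant. Otherwise, the parts of highest weighted degree of $\partial_\mu u$ and $\partial_Su$ are multiples of $h_{j-1}$ and $h_{j-2}$. These are coprime by the observation after (1.2). So the two derivatives are coprime, and Bézout's theorem gives the first claim.

For the second claim, translate, dilate and rescale so that $z=0$, $\rho=1$ and $\Lambda_1(0)=\max_j|\xi_j|=1$. If the claim failed, a sequence of such polynomials would converge to a nonconstant $u_\infty\in\mathcal V_M$ with $\nabla u_\infty(0)=0$. By the first claim, this zero is isolated.

An isolated zero of a holomorphic map $\mathbb C^2\to\mathbb C^2$ has positive degree, so it persists under small perturbations. The sequence would therefore have critical points tending to zero, a contradiction. $\square$

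*Proof of Theorem 5.3.* Let $\Gamma$ be the set of real parts of the complex critical points of $u$. Choose a smooth $\eta:\mathbb R^2\to[0,1]$ that equals $1$ on $\{\|z\|\le1\}$ and vanishes on $\{\|z\|\ge2\}$. Put
$$\eta_l(z)=1-\prod_{\gamma\in\Gamma}\big\{1-\eta\big(2^l\cdot(z-\gamma)\big)\big\},$$
$$a_0=\chi(1-\eta_0),\qquad a_l=\chi(\eta_{l-1}-\eta_l)\quad(l\ge1).$$
Then $\chi=\sum_la_l$ outside $\Gamma$.

Fix $l$ and put $\rho=2^{-l}$. The support of $a_l$ has measure $O(\rho^3)$ and lies at distance at least $\rho$ from $\Gamma$. The $\nabla_\rho$-derivatives of $a_l$ of each fixed order are uniformly bounded.

Since $\partial_Su=\partial_\mu^2u$, every $\nabla_\rho$-derivative of $u$ of positive order is bounded by $\Lambda_\rho$. By Lemma C.1, $|\nabla_\rho u|\gtrsim\Lambda_\rho$ on the support of $a_l$. If $\rho J(\xi)\ge2$, the definition of $J$ also gives $\Lambda_\rho\ge\rho J(\xi)/2$ on $B$.

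When $\rho J(\xi)\ge2$, integrate by parts four times with the operator $\nabla_\rho u\cdot\nabla_\rho/(i|\nabla_\rho u|^2)$. Otherwise use the measure of the support. In both cases,
$$\Big|\int e^{iu}a_l\,dz\Big|\lesssim\rho^3\min\{1,(\rho J(\xi))^{-4}\}.$$
The sum over dyadic $\rho\le1$ is $O(J(\xi)^{-3})$. $\square$
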